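# Logarithmically Many Pure Strategies Solve the Single-Intervention Causal Discovery Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Eberhardt's discovery game, Nature picks an acyclic causal structure over $N$ variables without latent confounders. The Scientist must identify it from the exact independence relations returned by experiments that each manipulate at most one variable. For $N>3$, a pure strategy needs $N-1$ experiments in the worst case, while the best mixed strategy needs $(2N-1)/3$ in expectation. We ask how many pure strategies must be mixed to obtain this gain. We prove that $O(\log N)$ of them attain the value of the game exactly, and that $s$ of them come within $O(N2^{-cs})$ of it, for a constant $c>0$. Both statements fail for strategies that fix the order of the variables in advance. When the Markov equivalence class is given, $\mathrm{poly}(1/\varepsilon)$ pure strategies come within $\varepsilon N$ of the value for that class, and $\mathrm{poly}(\log N,1/\varepsilon)$ come within a factor $1+\varepsilon$.

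**Keywords:** causal discovery, interventions, game theory, sparse equilibria, derandomization

## 1. Introduction

Randomization enters experimental causal discovery twice. Within an experiment, it separates the manipulated variable from its usual causes. Between experiments, it can decide which variable is manipulated next. Eberhardt (2008) showed that this second use has a benefit of its own. Against a Nature that chooses the causal structure adversarially, a Scientist who selects single interventions at random saves about a third of her experiments.

The strategy that achieves this draws one of $N!$ orders of the variables. At the other extreme, a Scientist with one deterministic protocol gets none of the saving. How much of the randomness is needed?

This is an old kind of question in statistical decision theory. Dvoretzky et al. (1951) showed that randomization can be eliminated when there are finitely many hypotheses and the observations have no atoms. In the discovery game, however, an outcome is a deterministic function of Nature's choice, so the data contain no noise that could replace a coin.

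We show that, for single interventions without latent variables, very little randomness is needed all the same. The Scientist can write down $O(\log N)$ deterministic protocols, roll one die to select among them, and play exactly optimally. If she accepts $\varepsilon N$ additional experiments, then $O(\log(1/\varepsilon))$ protocols suffice for every $N$. The protocols are adaptive. Each works out, from its own observations, where the mixture as a whole is biased, and they correct that bias jointly.

## 2. Pure and Mixed Strategies

The bound of $N-1$ for pure strategies is due to Eberhardt et al. (2006), and the mixed value $(2N-1)/3$ to Eberhardt (2008). Hu et al. (2014) showed that the mixed value is $\Theta(\log\log N)$ when any number of variables can be manipulated at once. Shanmugam et al. (2015) studied interventions of bounded size. For a given equivalence class, Choo et al. (2022) gave a pure strategy within a factor $O(\log N)$ of the number of single interventions needed to verify the true graph. These results use either no randomness or an unrestricted amount.

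For general zero-sum games, Althöfer (1994) and Lipton and Young (1994) obtain nearly optimal strategies of small support by sampling. Applied here, their theorem gives an error of $\varepsilon N$ with $O(N^2/\varepsilon^2)$ pure strategies. It does not give exact optimality.

The usual way to derandomize a random order is a small family of min-wise independent permutations (Broder et al., 2000); see also Karloff and Raghavan (1993) on sorting with little randomness. We use such families as an ingredient, but they are not enough on their own. The table compares the bounds for large $N$. A *list* is a pure strategy whose order of variables is fixed in advance.

| Pure strategies mixed | Worst case expected experiments | Source |
|---|---|---|
| One | $N-1$ | Eberhardt et al. (2006) |
| All $N!$ lists | $(2N-1)/3$ | Eberhardt (2008) |
| $O(\log N)$, adaptive | $(2N-1)/3$ | Theorem 1 |
| $s$, adaptive | $(2N-1)/3+O(N2^{-cs})$ | Theorem 2 |
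| At most $\frac12\log\log N$ lists | $N-o(N)$ | Proposition 3 |
| Fewer than $(N-1)/2$ lists | more than $(2N-1)/3$ | Proposition 3 |

## 3. The Game with Few Plans

Nature chooses a directed acyclic graph (DAG) $G$ on the variables $1,\dots,N$, where $N\ge2$. There are no latent variables. An experiment is a passive observation or an intervention on one variable. It returns the d-separation relations of $G$ after the edges into the manipulated variable are deleted. The Scientist pays one unit per experiment and continues until only one DAG is consistent with the outcomes.

We call a pure strategy of the Scientist a *plan*. Define

$$\mathrm{val}_s(N)=\min_{\mathcal S}\ \max_G\ E_{\mathcal S}(\text{number of experiments on }G),$$

where $\mathcal S$ ranges over mixtures of at most $s$ plans. Nature knows the mixture, but not which plan is drawn. Without the restriction on $s$ we write $\mathrm{val}(N)$. The uniform distribution over complete DAGs shows that $\mathrm{val}(N)\ge(2N-1)/3$, and equality holds for $N>3$ (Eberhardt, 2008). Logarithms are to base 2.

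A variable is *resolved* if the outcomes so far determine its parents and children. To *visit* a variable is to intervene on it unless it is already resolved, in which case the visit is free. A list visits the variables in a fixed order. Eberhardt's strategy, with resolved variables passed over as in his analysis, is the uniform mixture of all lists.

### 3.1 Example: Complete Graphs

Suppose $G$ is known to be complete, with unknown causal order $v_1,\dots,v_N$. A visit to $v_j$ is free exactly when its immediate neighbors in this order have been visited before it. Local maxima and minima of the visiting times alternate, so the number of experiments is

$$N-1-\#\{\,1<j<N:\ v_j\text{ is visited before }v_{j-1}\text{ and }v_{j+1}\,\}.\tag{1}$$

The expectation is therefore $(2N-1)/3$ if, among any three consecutive variables, each is visited first with probability $1/3$. For $N=4$, the three lists $(1,4,2,3)$, $(2,4,1,3)$ and $(3,4,1,2)$ achieve this.

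For large $N$, a family of $O(\log N)$ lists only brings these probabilities close to $1/3$. But consider three consecutive variables. About a tenth of the lists visit the two variables that flank them before visiting any of the three. A plan in that position knows that the three are consecutive, and it can compute which of them every other list would visit first. These plans can therefore redistribute their choices until each probability is exactly $1/3$.

## 4. General Results

The same repair works when Nature may choose any DAG and the Scientist starts with no observational data. The following statements concern the game of Section 3.

**Theorem 1** *There is a constant $C$ such that $\mathrm{val}_s(N)=\mathrm{val}(N)$ whenever $s\ge C\log N$.*

For $N>3$, such a mixture forms an exact Nash equilibrium with the uniform distribution over complete DAGs. With fewer plans, the loss is exponentially small in their number.

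**Theorem 2** *There are constants $C,c>0$ such that, for all $N\ge2$ and $s\ge1$,*
$$\mathrm{val}_s(N)\le \mathrm{val}(N)+CN2^{-cs}.$$

Both theorems come from a strategy of the following form.

**Strategy** *Draw $i$ uniformly from $\{1,\dots,s\}$. Play an opening after which all plans agree on a coloring of the variables. Visit the remaining variables in the $i$-th of $s$ fixed orders of the colors. On reaching three consecutive variables whose flanks have been visited, depart from this order if plan $i$ is among those assigned to correct the bias there.*

For Theorem 1, every variable has its own color. For Theorem 2, the number of colors must not depend on $N$, so the opening first breaks up all large cliques. Different plans use different experiments for this, but they arrive at the same break points. The opening is thus pseudo-deterministic in the sense of Gat and Goldwasser (2011), which allows one draw to be reused throughout the graph.

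Adaptivity is essential to both theorems.

**Proposition 3** *(a) Every mixture of at most $\frac12\log\log N$ lists needs $N-o(N)$ experiments on some complete DAG. (b) For $N\ge5$, a mixture of lists that guarantees $(2N-1)/3$ expected experiments contains at least $(N-1)/2$ lists.*

Observational data are often available beforehand. Suppose the Scientist is given the essential graph $\mathcal E$, which represents the Markov equivalence class, and Nature must choose within that class. Write $\mathrm{val}(\mathcal E)$ and $\mathrm{val}_s(\mathcal E)$ for the corresponding values with single interventions. The value may now be far below $2N/3$, but few plans still come close to it.

**Theorem 4** *There is a constant $C$ such that, for every essential graph $\mathcal E$ on $N$ variables and every $0<\varepsilon\le1/2$:*

*(a) if $s\ge\varepsilon^{-C}$, then $\mathrm{val}_s(\mathcal E)\le\mathrm{val}(\mathcal E)+\varepsilon N$;*

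*(b) if $s\ge(\varepsilon^{-1}\log N)^{C}$, then $\mathrm{val}_s(\mathcal E)\le(1+\varepsilon)\,\mathrm{val}(\mathcal E)$.*

## 5. Conclusion

With single interventions and no latent variables, the whole advantage of mixed strategies can be had from one draw among $O(\log N)$ plans, and almost all of it from a draw among a bounded number. Three limitations remain.

1. We do not know whether the logarithm in Theorem 1 is necessary. Two plans are not enough for $N>5$. On a suitable complete graph the more probable one needs $N-1$ experiments and the other at least $(N-1)/2$, so $\mathrm{val}_2(N)\ge\frac34(N-1)$. Some larger constant might suffice.

2. Our constants are large, and we have not tried to optimize them.

3. Theorem 4 is an existence result. It uses optimal strategies for smaller games, and we make no claim about the time needed to compute them.

## Appendix: Proofs

### A.1 Preliminaries

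Suppose the essential graph is known and the vertices in $Z$ have been visited. The consistent DAGs are those that are Markov equivalent to $G$ and give every vertex of $Z$ its true parents. Leave an edge undirected if these DAGs disagree on it, and call the result $\mathcal E_Z$. Its *chain components* are the connected components of its undirected part. This description and facts (F1) and (F2) are from Hauser and Bühlmann (2012).

- **(F1)** Chain components are induced chordal subgraphs. The consistent DAGs are obtained by orienting them independently, without cycles or v-structures.
- **(F2)** The vertices of a chain component have the same parents outside it. A directed path of $G$ between two of them stays inside it.
- **(F3)** An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Reversing it gives a Markov equivalent DAG (Chickering, 1995), so it stays undirected until an endpoint is intervened on.
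- **(F4)** A chordal graph on $n$ vertices has a clique whose removal leaves connected components of at most $n/2$ vertices (Gilbert et al., 1984).

Let $U$ be a disjoint union of chain components, oriented as in $G$. Parents and neighbors are taken within $U$, so every parent set is a clique. If $v$ has parents, let $t(v)$ be the last of them in the causal order. The edges $t(v)\to v$ form a forest $T$. Write $D(v)$ for the subtree of $T$ rooted at $v$.

**Lemma 1** *(i) Every edge of $U$ leads from a vertex to one of its descendants in $T$. Hence each chain component has one source, and each clique lies on a downward path of $T$.*

*(ii) A visit to $v$ reveals $D(v)$ and the vertex sets of the subtrees of its children.*

*(iii) After further visits to a set $Y$, every chain component in $U-Y$ lies within one connected component of $T-Y$.*

**Proof** Every parent of $v$ other than $t(v)$ is a parent of $t(v)$. Iterating gives (i). It also shows that any vertex outside $D(v)$ with a neighbor in $D(v)$ is a parent of $v$. So $D(v)$ is the connected component of $v$ in $U-\mathrm{pa}(v)$, and the children's subtrees are the connected components of $D(v)-v$. This gives (ii). If an edge stays undirected, then by (F2) the path of $T$ between its ends lies in its chain component and so avoids $Y$. This gives (iii). ■

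The covered edges of $U$ form a spanning subforest $F$ of $T$. The *guards* of $v$ are its children in $F$, together with $t(v)$ if it exists.

**Lemma 2** *If all guards of $v$ have been visited, then $v$ is resolved.*

**Proof** Suppose the current chain component of $v$ has another vertex. If it contains a parent of $v$, it contains $t(v)$ by (F2). Otherwise $v$ is its source, and by (F2) its second vertex in the causal order is a child of $v$ in $F$. In both cases a guard is unresolved. ■

**Lemma 3** *There is a constant $C_1$ with the following property. Let $0<\delta<1$, $d=\lceil4/\delta\rceil$, $m\ge2$ and $s\ge C_1\delta^{-2}\log m$. Then there are linear orders $\prec_1,\dots,\prec_s$ of $\{1,\dots,m\}$ such that, for uniformly random $i$:*

*(i) on each set of at most six elements, $\prec_i$ is within total variation distance $\delta$ of a uniformly random order;*

*(ii) in each set of $d$ elements, each element is first with probability at most $2/d$.*

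**Proof** Choose the orders independently and uniformly. By the Hoeffding and Chernoff bounds, (i) fails with probability $O(m^6)e^{-\Omega(\delta^2s)}$, and (ii) fails with probability at most $m^de^{-s/(3d)}$. ■

In what follows $G$ is fixed, and probabilities refer to the uniform choice of a plan.

### A.2 Repairing the bias

Call a vertex *plain* if it has a parent in $F$, has exactly one child in $T$, and the edge to that child is in $F$. A *run* is a maximal path of plain vertices in $F$. A *triple* is a set of three consecutive vertices of a run. Its *flanks* are the vertex $u$ just above it and the vertex $w$ just below it in $F$. If $U$ is complete, we count any three consecutive vertices as a triple and regard a missing flank as visited from the start.

A triple can be recognized once its flanks have been visited. This is clear when $U$ is complete. Otherwise, a three-element set $Q$ is a triple with flanks $u,w$ if and only if

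$$\mathrm{pa}(w)=\mathrm{pa}(u)\sqcup\{u\}\sqcup Q\quad\text{and all neighbors of }Q\text{ lie in }\mathrm{pa}(w)\cup D(w).\tag{2}$$

Necessity follows from Lemma 1(i). Conversely, (2) forces the parents of each $q\in Q$ to be $\mathrm{pa}(u)\cup\{u\}$ and the earlier members of $Q$. So the path from $u$ through $Q$ to $w$ is in $F$. Vertices of $D(w)-w$ have their $T$-parents in $D(w)$, so $Q$ has no other children in $T$. Condition (2) also determines the direction of every edge between $Q$ and the remaining vertices.

An *opening* is an initial part of $s$ plans with the following properties.

- **(O1)** All plans have visited a common set $Z$, which they know. Let $U$ be the undirected part of $\mathcal E_Z$ on the other $n$ vertices. The plans agree on a proper coloring of $U$ with colors $1,\dots,m$ and on orders as in Lemma 3.
- **(O2)** Plan $i$ may also have visited some vertices of $U$, its *early* vertices. None of them was visited after both one of its parents and one of its children in $U$.
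- **(O3)** Once a plan has finished the opening and visited the flanks of a triple $Q$, it can tell for every $j$ whether $Q$ contains early vertices of plan $j$, and which of them came first.

Let $B$ be the set of vertices that are early with probability greater than $\delta$. A vertex is *saved* if it is not early and is visited after all its guards. By Lemma 2 such a visit is free.

Let $F$ have $R$ roots and $L$ leaves, with an isolated vertex counted as both, and put $\lambda=R+L$. Put $\rho=1/6$ if some source of $U$ has at most one child in $F$, and $\rho=1/12$ otherwise.

**Lemma 4** *Let $n\ge1$, $\delta\le1/240$ and $3\mid s$. Every opening can be continued so that:*

*(i) in each triple disjoint from $B$, each vertex is visited first with probability exactly $1/3$;*

*(ii) for an absolute constant $C_0$, the expected number of saved vertices is at least*
$$\frac n3+\frac{\lambda}{12}+\rho-C_0(\delta\lambda+|B|).$$

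**Proof** The *base order* of plan $i$ begins with its early vertices, in the order visited. The other vertices follow, sorted by color according to $\prec_i$, with ties broken by label.

*The repair.* Call plan $i$ *eligible* for a triple $Q$ if it has no early vertex in $Q$, and $\prec_i$ puts the colors of the flanks before those of $Q$. For $x\in Q$, let $n_x$ be the number of base orders in which $x$ is first in $Q$. Let $e_x$ count the eligible ones among them.

We repair $Q$ if $n_x-s/3\le\min(e_x,4\delta s)$ for all $x\in Q$. For each $x$ with $n_x>s/3$, select $n_x-s/3$ of its $e_x$ eligible plans. Assign to each selected plan a vertex $y\in Q$ with $n_y<s/3$, so that each such $y$ is assigned $s/3-n_y$ times. That plan exchanges the places of $x$ and $y$ in its order. All choices follow a fixed rule based on labels and plan indices.

The plans can carry this out. An exchange takes effect only when the plan reaches the first vertex of $Q$. As we check next, the flanks have been visited by then. So the plan recognizes $Q$ by (2), and computes the selection by (O1) and (O3).

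*Repairs do not interfere.* Any triple that contains a flank of $Q$ has one of its own flanks in $Q$, so no plan is eligible for both. Any other triple that meets $Q$ contains a flank of $Q$. Hence, within one plan, exchanges occur in disjoint triples, and the flanks of these triples do not move.

An exchange in $Q$ leaves all of $Q$ behind its flanks, so it does not change the first vertex of any other triple. Thus every repaired triple ends with counts exactly $s/3$. A vertex lies in at most three triples, and each repair involves at most $8\delta s$ plans. So each vertex is moved with probability at most $24\delta$.

*Proof of (i).* A triple and its flanks form a clique, so their colors are distinct. In a uniform order, the flanks come first and a given $x\in Q$ comes next with probability at least $1/30$. If $Q\cap B=\emptyset$, then $Q$ contains an early vertex with probability at most $3\delta$. Lemma 3(i) gives
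$$n_x\le(1/3+4\delta)s,\qquad e_x\ge(1/30-4\delta)s\ge4\delta s.$$
So $Q$ is repaired.

*Proof of (ii).* Let $v\notin B$, and let $S$ be a set of at most five neighbors of $v$. Then

$$P(v\text{ is not early and is visited after all of }S)\ge\frac1{|S|+1}-O(\delta).\tag{3}$$

Indeed, it suffices that the color of $v$ comes last, that $v$ is not early, and that none of these vertices is moved. Repeated colors in $S$ and early vertices in $S$ only help.

Now take a run $v_1,\dots,v_\ell$ with $\ell\ge3$, and call $v_2,\dots,v_{\ell-1}$ its inner vertices. By (O2), an inner vertex is saved exactly when it is visited after both its neighbors in the run. Write $a<b$ if $a$ is visited before $b$. Telescoping gives

$$\#\{\text{saved inner vertices}\}=\sum_{j=2}^{\ell-1}\mathbf 1[v_j<v_{j-1},\ v_j<v_{j+1}]+\mathbf 1[v_1<v_2]-\mathbf 1[v_{\ell-1}<v_\ell].$$

By (i) and (3), the expectation is at least $(\ell-2)/3-O(\delta)$, less $O(1)$ for each vertex of $B$ in the run.

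A vertex that is not plain is a root of $F$, a leaf of $F$, or a branching vertex of $T$. Every leaf of $T$ is a leaf of $F$, so there are at most $R+2L\le2\lambda$ such vertices. There are no more runs than this, since each run has its own non-plain vertex just below it. Hence at most $6\lambda$ vertices are not inner, and to these we apply (3).

For a vertex $v$ with $g$ guards, put $\psi(v)=1/(g+1)$ if $g\le5$, and $\psi(v)=0$ otherwise. We have shown that the expected number of saved vertices is at least
$$\sum_v\psi(v)-O(\delta\lambda+|B|).$$

Let $c(v)$ be the number of children of $v$ in $F$. Put $\phi(0)=\frac12$ and $\phi(c)=\frac13-\frac{c-1}{12}$ for $c\ge1$. A vertex that is not a source has $c(v)+1$ guards, and $\psi(v)\ge\phi(c(v))$. A source has $c(v)$ guards, and $\psi(v)-\phi(c(v))$ is at least $1/6$ if $c(v)\le1$ and at least $1/12$ otherwise. These inequalities are checked directly for $c(v)\le5$, and $\phi(c)\le-1/12$ for $c\ge6$. Finally $\sum_{c(v)\ge1}(c(v)-1)=L-R$, so

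$$\sum_v\psi(v)\ge\frac n3+\frac L6-\frac{L-R}{12}+\rho=\frac n3+\frac\lambda{12}+\rho.\qquad■$$

### A.3 Proof of Theorem 1

We may assume $N$ is large, since the finitely many remaining games have optimal strategies of bounded support. Fix a small constant $\delta$. Take $m=N$ and a multiple $s=O(\log N)$ of 3 that satisfies Lemma 3, with $1/\delta\le s\le N/2$.

First suppose the essential graph is known. Use the opening in which $Z=\emptyset$, each vertex is its own color, and plan $i$ visits $2i-1$ and then $2i$. Conditions (O1)–(O3) are immediate, and $B=\emptyset$. Continue as in Lemma 4.

If $G$ is complete, then (1) and Lemma 4(i) give expected cost exactly $(2N-1)/3$.

Otherwise $\lambda\ge3$, since $\lambda=2$ would make $F$ a spanning path and $G$ complete. We show that the expected number of free visits to vertices that are not early exceeds $(N+1)/3$ by an absolute constant, provided $\delta$ is small enough. There are three cases.

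- If $\lambda\ge4$, Lemma 4(ii) gives a surplus of at least $(\lambda-3)/12-C_0\delta\lambda\ge\lambda(1/48-C_0\delta)$.
- If $\lambda=3$ and $\rho=1/6$, the surplus is at least $1/12-3C_0\delta$.
- If $\lambda=3$ and $\rho=1/12$, then $F$ consists of two paths leaving the source $x$. So $U$ consists of two cliques that share only $x$.

For the last case we add a rule, used after the opening whenever $U$ has this shape: if the only undirected edge at the vertex being visited leads to the shared vertex $x$, intervene on $x$ instead. This still resolves the visited vertex, so the earlier bounds remain valid.

Let $a,b$ be the children of $x$ in $F$, and let $a'$ be the child of $a$, if there is one. With probability at least $1/24-O(\delta)$, none of these vertices is early and they are visited in the order $a',a,x,b$. When $a$ is visited, its edges to descendants are already oriented. By (F3), either $x$ has been intervened on or the rule now does so. The visit to $x$ is therefore free, although $x$ precedes its guard $b$ and was not counted as saved. This gives a surplus of at least $1/24-O(\delta)$.

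It remains to dispense with knowledge of the essential graph. Interventions on two distinct variables determine it. Every edge and every v-structure survives in one of the two manipulated graphs. Conversely, a v-structure of a manipulated graph is one of $G$ if its ends are nonadjacent in $G$.

Let plan $i$ begin by intervening on $2i-1$. If the outcome is compatible with a complete DAG, its second experiment is the one that the informed plan would perform next on a complete graph. Otherwise it intervenes on $2i$. It now knows the essential graph and follows the informed plan, without repeating experiments.

On a complete DAG this changes nothing. If $G$ has a nonadjacent pair, the first outcome can be compatible with a complete DAG only when $2i-1$ belongs to that pair. So at most two plans waste an experiment. The others have intervened only on early vertices, which we counted as paid. The additional expected cost is at most $2/s\le2\delta$, and the surplus covers it.

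Hence $\mathrm{val}_s(N)\le(2N-1)/3\le\mathrm{val}(N)$. ■

### A.4 Proof of Theorem 2

**Lemma 5** *Suppose the essential graph is known. Let $h\ge2$ be an integer, let $m=2h^2$, and take $\delta,d,s$ as in Lemma 3. There is an opening with $|Z|\le2N/h$ and $|B|\le2dN/h$.*

**Proof** The plans maintain a common set $Y$ of *targets*, initially empty. While $\mathcal E_Y$ has an undirected clique of $h^2+1$ unused vertices, choose one by a fixed rule. Call it a *window* and mark its vertices as used. Add to $Y$ the vertices in positions $1,h+1,\dots,h^2+1$ of its causal order. The $h-1$ vertices between two consecutive targets of a window form a *segment*. The windows depend on $G$ but not on the plan, and there are at most $N/h^2$ of them.

*Finding the targets.* Plan $i$ uses the selection method of Hoare (1961). It numbers the window by label and goes through it in the order $\prec_i$. The vertices visited so far divide the rest of the window into known intervals of its causal order. The next vertex is visited if its interval contains a target position.

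Write $[x,z]$ for the vertices of the window between $x$ and $z$ inclusive. Then

$$x\text{ is visited}\iff x\text{ is }\prec_i\text{-first in }[x,z]\text{ for some target }z\text{ of the window}.\tag{4}$$

If $x$ is first in $[x,z]$, its interval still contains $z$ when its turn comes. If another vertex $y$ is first in $[x,z]$, then $y$ is first in $[y,z]$, so $y$ is visited earlier and removes $z$ from the interval of $x$. This proves (4). In particular all targets are visited.

By (4) and Lemma 3(ii), a vertex at least $d$ positions from every target of its window is visited with probability at most $4/d\le\delta$. There are at most $N/h$ segments, so $|B|\le2dN/h$.

*The set $Z$.* Let $T_0$ be the forest of Lemma 1 for the original essential graph. Call a segment *intact* as long as no target lies strictly inside the path of $T_0$ between its two bounding targets. Otherwise call it *spoiled*. By (F2), segments are intact when created.

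Each connected component of $T_0-Y$ meets at most one intact segment. Indeed, the upper target of such a segment must be the parent of the component's top vertex, and each target is the upper target of at most one segment. By Lemma 1(iii), a new window lies in one component of $T_0-Y$. It therefore spoils at most one segment.

When no window remains, let $Z$ consist of the targets and the vertices of spoiled segments. The plans recognize spoiled segments by Lemma 1(ii), and they visit all of $Z$. Each window accounts for at most $(h+1)+(h-1)$ vertices of $Z$, so $|Z|\le2N/h$.

*The three conditions.* The used vertices of any chain component of $U$ lie in a single segment. So a clique of $U$ has at most $h^2$ unused and $h-1$ used vertices. Chordal graphs are perfect, and a fixed rule therefore colors $U$ properly with $m$ colors. This gives (O1).

If an early vertex were preceded by both a parent and a child in $U$, these would lie in its segment, on opposite sides of it. That contradicts (4), and gives (O2).

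For (O3), let $Q$ be a triple whose flanks have been visited. If $Q$ has no used vertex, it has no early vertex in any plan. Otherwise its used vertices are consecutive in one segment. Let $x$ be the first of them in plan $j$'s order of that window. By (4), if any of them is early for plan $j$, then $x$ is early and is visited first. Whether $x$ is early depends only on which vertices of the segment outside $Q$ lie above $x$ and which lie below. This is known, because all edges between $Q$ and other vertices have known directions. ■

To prove Theorem 2, fix $\delta\le1/240$ with $C_0\delta\le1/12$. We may assume that $s$ exceeds a large constant, since one plan needs at most $N$ experiments. Round $s$ down to a multiple of 3. Lemma 3 then permits $h=2^{\Omega(s)}$.

Make a passive observation, play the opening of Lemma 5, and continue as in Lemma 4. The expected cost is at most

$$1+|Z|+\tfrac23(N-|Z|)+C_0|B|\le\mathrm{val}(N)+\tfrac43+O(N/h).$$

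If $s$ is in the range of Theorem 1, there is nothing to prove. Otherwise $N2^{-cs}\ge1$ for a small enough constant $c$, and the term $4/3$ is absorbed. ■

### A.5 Proof of Proposition 3

Ignorance of the skeleton can only turn free visits into paid ones. So (1) is a lower bound on the cost of a list on a complete DAG.

(a) Apply the theorem of Erdős and Szekeres (1935) $s-1$ times. Any $\ell^{2^{s-1}}$ variables then include $\ell$ on which all $s$ lists agree up to reversal. Take $\ell=\lfloor2^{\sqrt{\log N}}\rfloor$, so that $\ell^{2^{s-1}}\le\sqrt N$. Remove such groups until fewer than $\sqrt N$ variables remain.

Nature makes each group consecutive in the causal order, sorted according to the first list. Within a group, only the two end vertices can be free. So every list has at most $2N/\ell+\sqrt N=o(N)$ free visits.

(b) Let $p(b;a,c)$ be the probability that $b$ precedes both $a$ and $c$, minus $1/3$. By (1), the sum of $p$ over the interior vertices of any causal order is nonnegative. Its average over all orders is zero, so every such sum is zero.

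Arrange all variables in a cycle. Let $p_1,\dots,p_N$ be the values of $p$ at its vertices, with total $P$. Cutting the cycle at an edge gives $P=p_j+p_{j+1}$. Summing over $j$ gives $NP=2P$, so $P=0$. Hence $p(b;a,c)=-p(c;b,d)$ for all distinct $a,b,c,d$. Going around a cycle of five variables shows that $p\equiv0$.

We finish with a rank argument of the kind used for min-wise independence by Itoh et al. (2003). Some variable $b$ precedes each of at least $(N-1)/2$ others with probability at least $1/2$. The indicators of these events have a Gram matrix with off-diagonal entries $1/3$ and diagonal entries at least $1/2$. This matrix is positive definite, and its rank is at most the number of lists. ■

### A.6 Proof of Theorem 4

Call a vertex of a chain component $H$ *open* if it has an outgoing covered edge in $H$. Let $\mu(H)$ be $|H|$ minus the number of maximal cliques of $H$. Porwal et al. (2022) proved that orienting an essential graph always takes at least $\frac12\sum_H\mu(H)$ single interventions.

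**Lemma 6** *Each subtree $D(v)$ contains as many open vertices as its size minus the number of maximal cliques that meet it. In particular $H$ has $\mu(H)$ open vertices. Its cliques have at most $\mu(H)+1$ vertices, and it has at most $|H|^{\mu(H)}$ consistent orientations.*

**Proof** The clique $\mathrm{pa}(v)\cup\{v\}$ fails to be maximal exactly when $v$ is open, because the earliest vertex that extends it has precisely this set as its parents. Each maximal clique equals $\mathrm{pa}(v)\cup\{v\}$ for its last vertex $v$, and it meets a subtree exactly when that vertex lies in it. This gives the counts.

Any clique of a chordal graph can be placed first in a consistent orientation. All its vertices but the last are then open, which gives the bound on cliques.

By (F2), a vertex that is open in a smaller chain component was open in $H$. If $|H|\ge2$, the source is open, so visiting it lowers the total of $\mu$ by at least one. There are $|H|$ possible sources, and the last claim follows by induction and (F1). ■

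**Lemma 7** *Take orders of all $N$ variables as in Lemma 3, and let $\mu=\mu(H)>d^2$. The plans can all find the same vertex $z$, whose visit leaves chain components $H'$ with $\mu(H')\le\mu/2$. The expected number of visits is $O(\mu\log N/d)$.*

**Proof** Call $v$ *heavy* if $D(v)$ contains more than $\mu/2$ open vertices, and *light* otherwise. The heavy vertices form a downward path from the source. Its last vertex $z$ has the required property, by Lemma 1(iii). By Lemmas 1(ii) and 6, a visit reveals whether a vertex is heavy and which subtree of a child, if any, is heavy.

Maintain a set $A\ni z$ that is connected in $T$, initially all of $H$. Choose a clique $K\subseteq A$ as in (F4) by a fixed rule; Choo et al. (2022) use separators in a similar way. The heavy vertices of $K$ precede its light ones in the causal order.

Plan $i$ goes through $K$ in the order $\prec_i$. It skips a vertex that is a parent of a heavy vertex, or a child of a light vertex, already visited in this pass. It thereby finds the last heavy vertex $a$ and the first light vertex $b$, where these exist. As in (4), a heavy $x$ is visited only if it is first in $[x,a]$, and a light $x$ only if it is first in $[b,x]$. So the expected number of visits is at most $2d+2|K|/d=O(\mu/d)$.

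If $a=z$, stop. Otherwise intersect $A$ with the subtree of the heavy child of $a$, and delete $D(b)$, omitting either step if its vertex does not exist. The new set contains $z$, is connected in $T$, and avoids $K$. Its size has therefore at least halved, and there are at most $\log N+1$ rounds. The sets $A$ and $K$ do not depend on the plan, so the estimate applies in every round. ■

**Lemma 8** *If $s'$ is at least a suitable fixed polynomial in $\mu(H)$, $\log|H|$ and $1/\varepsilon$, there are $s'$ plans for $H$ whose average cost on every orientation is at most $(1+2\varepsilon)\mathrm{val}(H)$.*

**Proof** Assume $|H|\ge2$, so that $\mathrm{val}(H)\ge1$. Choo et al. (2022) give a plan that uses $O(\nu\log|H|)$ interventions, where $\nu$ is the size of a smallest vertex cover of the covered edges. The open vertices form such a cover, so this plan always costs at most some $W=O(\mu(H)\log|H|)$.

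Run an optimal mixed strategy, and switch to that plan if it has not finished after $\lceil W/\varepsilon\rceil$ experiments. This multiplies the cost by at most $1+\varepsilon$ and bounds it by $O(W/\varepsilon)$. Now sample $s'$ plans independently, as in Althöfer (1994) and Lipton and Young (1994). Hoeffding's inequality and a union bound over the orientations counted in Lemma 6 show that, with positive probability, every average is within $\varepsilon$ of its expectation. ■

For both parts of Theorem 4, we first visit a set $Z$ that depends on $G$ but not on the plan.

For (a), use Lemma 5 with $\delta=\varepsilon$ and $h=\lceil\varepsilon^{-2}\rceil$. The expected cost is at most $|Z|+|B|+\delta N=O(\varepsilon N)$, and the remaining cliques have at most $m=2h^2$ vertices. While a chain component $H$ of $\mathcal E_Z$ has more than $m/\varepsilon$ vertices, visit a clique given by (F4) and add it to $Z$. Charge $m/|H|$ to each vertex of $H$. Sizes at least halve, so each vertex is charged at most $2\varepsilon$ in total. The final chain components have $\mathrm{poly}(1/\varepsilon)$ vertices.

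For (b), take $\delta=\varepsilon/\log^2N$ and start with $Z=\emptyset$. While a chain component $H$ of $\mathcal E_Z$ has $\mu(H)>d^2$, apply Lemma 7 and add $z$ to $Z$. Charge the expected cost equally to the open vertices of $H$. Only vertices that were open in $\mathcal E$ are charged. Each is charged $O(\log N/d)$ at most $\log N+1$ times, which is $O(\varepsilon)$ in total. By the bound of Porwal et al., the expected cost is $O(\varepsilon)\mathrm{val}(\mathcal E)$. The final chain components have $\mu(H)\le d^2$.

In both cases, finish with Lemma 8, using one further index in $\{1,\dots,s'\}$ for all chain components $H$ of $\mathcal E_Z$. This costs at most $(1+2\varepsilon)\sum_H\mathrm{val}(H)$ in expectation.

Moreover $\sum_H\mathrm{val}(H)\le\mathrm{val}(\mathcal E)$. To see this, let Nature announce $\mathcal E_Z$ and orient its chain components independently, each by an optimal mixed strategy. By (F1), an intervention in one component says nothing about the others. So every plan spends at least $\mathrm{val}(H)$ on each $H$ in expectation.

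The number of plans is the product of the numbers used in the two stages. It is polynomial in $1/\varepsilon$ for (a), and in $\varepsilon^{-1}\log N$ for (b). Rescaling $\varepsilon$ by a constant completes the proof. ■
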